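# Regional localization of Poisson sources: the critical density of randomly placed sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many randomly placed signal-strength sensors are needed for regional localization when the sources form a planar Poisson field of intensity $\lambda$. We use the path-loss model of Dandach and Bullo, with any exponent $\beta>2$, and each sensor measures only the total received power. Let $\kappa=2$ if the sources have a common known power, and $\kappa=3$ if their powers are unknown, independent and uniform on an interval. For Poisson sensors of intensity $\rho>\kappa\lambda$, limited communication MAP decisions converge almost surely to the truth as the communication radius and the number of averaged measurements grow. Our main result is the converse. For $\rho<\kappa\lambda$, no nontrivial hypothesis about the sources in a fixed bounded region can be decided with vanishing error, even from the exact readings of all sensors in the plane. Nor can the sources in the sensors' Voronoi cells be counted. For known powers, the converse for fixed regions also holds for every stationary placement of sufficiently separated sensors whose density is uniformly below $2\lambda$. The case $\rho=\kappa\lambda$ is left open.

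## I. Introduction

### A. Problem description and motivation

Regional localization, introduced by Dandach and Bullo [1], asks which region contains a source instead of where exactly the source is. For one source, they showed that maximum a posteriori (MAP) decisions become correct as the noise is averaged out, provided that three non-collinear sensors are used. They also found that a region can be cheaper than a position: two sensors suffice to choose between their Voronoi cells. They suggested their limited communication algorithm for multiple sources, and ended by asking how sensors and regions should be chosen.

We study a field with a positive density of sources, whose signals add up at each sensor. How many sensors per source make the algorithm converge? Does asking only for regions reduce this number? Can a designed placement reduce it?

A count of unknowns suggests two sensors per source, or three if the powers are unknown. This count does not prove necessity. A regional hypothesis is a single bit, while every source is heard by infinitely many sensors, each with unlimited precision. In a finite field too few equations leave a continuum of solutions, but these solutions might agree more and more closely as the field grows. We show that this does not happen.

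### B. Literature review

Algorithms that locate several sources from received energy include maximum likelihood [2] and sparse recovery [3]. For finitely many parameters, the number of generic analytic measurements sufficient for uniqueness is classical [4]. Sharp counts are known in special models, such as radial heat sources [5]. Such results give no bounds that are uniform in the size of the field.

In sampling theory, the density of unknowns is called the rate of innovation [6]. Sampling below it is known to preclude stable recovery of finitely many parameters [7]. The closest sharp thresholds are those of Wu and Verdú [8] and of Gutman and Śpiewak [9], who identify information dimension as the limit of compressed sensing. Their noiseless converses concern recovery of the whole signal, and assume linear measurements or a Lipschitz decoder. Here the measurements are nonlinear and fixed by the propagation law, the decoder is arbitrary, and only one bit is requested.

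Our convergence proof adapts the covering argument familiar from [8]. The converse borrows Herman's use of subharmonicity to obtain lower bounds [10] and hierarchical matching as in [11]. It also combines de Bruijn's identity with Gaussian integration by parts, as was done for a different purpose in [12].

### C. Contributions

Let $\kappa\in\{2,3\}$ be the number of real unknowns per source. The sensors are always independent of the sources.

1. For Poisson sensors with $\rho>\kappa\lambda$, the noise-free readings determine any stationary ergodic source field of intensity $\lambda$ with powers in a fixed interval. Limited communication MAP then converges almost surely (Theorem V.2).
2. For Poisson sources and Poisson sensors with $\rho<\kappa\lambda$, every nontrivial hypothesis about a fixed bounded region has a positive error floor (Theorem VI.3). The numbers of sources in the Voronoi cells are not determined either (Theorem VI.4).
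3. For Poisson sources of known power, the error floor persists for all stationary, well-spaced placements of density uniformly below $2\lambda$. This includes randomly shifted lattices of sufficient spacing (Theorem VI.3).

Thus, in the Poisson model, deciding whether one fixed region is occupied has the same critical density as locating every source exactly.

### D. Paper organization

Section II gives the model, Section III the preliminary lemmas, and Section IV the algorithm. Sections V and VI treat the two sides of the critical density, and Section VII concludes. The main determinant estimate is proved in the appendix.

## II. Problem formulation

### A. Sources and measurements

Fix $\beta>2$ and $d_0>0$, and write
$$g_d(x)=\frac1{d+|x|^\beta},\qquad g=g_{d_0}.$$
A configuration $S$ is a locally finite set of points $s\in\mathbb R^2$, each with an amplitude $p_s\in[p_-,p_+]\subset(0,\infty)$. In the notation of [1], $p_s$ is $d_0$ times the transmitted power. The power received at $x$ is
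$$F_S(x)=\sum_{s\in S}p_s\,g(x-s).$$
We set $\kappa=2$ if $p_-=p_+$, and $\kappa=3$ otherwise.

The configuration is random and stationary, with intensity $\lambda\in(0,\infty)$. Hence $\sum_s(1+|s|)^{-\beta}<\infty$ almost surely (a.s.). By *Poisson sources* we mean Poisson positions with independent amplitudes uniform on $[p_-,p_+]$.

The sensors form a known point process $X$, independent of $S$. A measurement at $x\in X$ is $\ln F_S(x)+\sigma n$, where the standard Gaussian variables $n$ are independent across sensors and repetitions. Averaging $k$ measurements replaces $\sigma$ by $\sigma/\sqrt k$. The *noise-free data* are
$$\mathcal D=\{(x,F_S(x)):x\in X\}.$$

### B. Sensor placements

We consider two kinds of placement.

**Assumption II.1 (Random placement).** $X$ is a Poisson process of intensity $\rho$.

**Assumption II.2 (Well-spaced placement).** The powers are known and $X$ is stationary. Almost surely, any two sensors are at least $K_\beta d_0^{1/\beta}$ apart, and every axis-parallel square of side $\ell\ge\ell_*$ contains at most $\rho\ell^2$ sensors.

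Here $\ell_*$ is any fixed length, and $K_\beta$ is a constant depending only on $\beta$, fixed in the appendix. The spacing condition keeps each sensor out of the near field of the others. Under Assumption II.2 we choose the unit of length so that $K_\beta d_0^{1/\beta}=1$.

### C. Hypotheses and notation

A *hypothesis* $H$ is an event determined by $(X,S)$. It is *local* if it depends only on the sources in a fixed bounded set, and *nontrivial* if $0<\mathbb P(H)<1$. The basic example is "the region $W$ contains a source."

A *conditional copy* $S'$ is drawn from the law of $S$ given $\mathcal D$, conditionally independently of $S$. The triple $(X,S,S')$ is stationary, and $F_S=F_{S'}$ on $X$. The data determine $S$ if and only if $S=S'$ a.s.

We write $\Lambda_L=[0,L)^2$, and $\|\cdot\|_F$ for the Euclidean norm of all entries of an array. Differential entropy is $h$ and mutual information is $I$. Unless stated otherwise, the constants $c,C>0$ depend only on $\beta,d_0,p_\pm,\lambda,\rho,\ell_*$.

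## III. Preliminary properties of the received power

**Lemma III.1 (Analyticity).**

(a) There is $c=c(\beta)>0$ such that every $g_d$, $d>0$, extends holomorphically to the set $\{z\in\mathbb C^2:|\operatorname{Im}z|<c|\operatorname{Re}z|\}$. On this set $|\partial^\alpha g_d(z)|\le C_\alpha|\operatorname{Re}z|^{-\beta-|\alpha|}$, uniformly in $d$. On $\mathbb R^2$, $g$ is $C^2$, and its derivatives of order at most two are $O((1+|x|)^{-\beta})$.

(b) Let $S\ne S'$ both satisfy $\sum_s(1+|s|)^{-\beta}<\infty$. Away from the sources, $F_S-F_{S'}$ is analytic and has no zero of infinite order.

*Proof.* (a) Put $q=z_1^2+z_2^2$. In a thin enough cone, $|q|\ge|\operatorname{Re}z|^2/2$ and $|\arg q|<\pi/\beta$, so $|d+q^{\beta/2}|\ge|q|^{\beta/2}$. Cauchy's estimates in a thinner cone bound the derivatives. The last assertion follows because $|x|^\beta$ is $C^2$.

(b) Analyticity follows from (a). The complement of the sources is connected. A zero of infinite order would therefore give $\sum_s\mu_sg(x-s)\equiv0$, with distinct points $s$, bounded coefficients, and some $\mu_{s_0}\neq0$.

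If $\beta$ is not an even integer, the term of $s_0$ is not $C^\infty$ at $s_0$, while the sum of the others is. This is impossible.

If $\beta$ is even, restrict to a line $x=s_0+te$ with $|e|=1$. The sum is meromorphic in $t\in\mathbb C$, and the term of $s_0$ has a pole at $t=d_0^{1/\beta}\exp(i\pi/\beta)$. Each other term has a pole there for only finitely many directions $e$. For $e$ outside a countable set the pole does not cancel, which is again impossible. ∎

For finite sets $X$ and $S$, let $A_d(X,S)$ be the $|X|\times\kappa|S|$ matrix whose block in row $x$ and source $s$ is $a_d(x-s)$. Here $a_d=\nabla g_d$ if $\kappa=2$, and $a_d=(\nabla g_d,g_d)$ if $\kappa=3$. Up to a scaling of its columns, $A_{d_0}$ is the Jacobian of the readings with respect to the unknowns. For $0<\tau\le1$ set
$$\Gamma_d(X,S)=\ln\det(\tau \mathrm{Id}+A_dA_d^T).$$
Adding a source cannot decrease $\Gamma_d$. By the Schur complement formula, adding a sensor with row $a$ changes it by an amount $\Delta\Gamma$ satisfying
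$$\ln\tau\le\Delta\Gamma\le|a|^2.\tag{1}$$

**Lemma III.2 (Determinant estimate).** Let the sources be Poisson, let $\rho<\kappa\lambda$, and let Assumption II.1 or II.2 hold. For all large $L=2^N$ and all $\tau\in(0,1]$,
$$\mathbb E\,\Gamma_{d_0}(X\cap\Lambda_L,\,S\cap\Lambda_{2L})\ge-C\big(L^2+\ln(1/\tau)\big).$$

The proof is in the appendix. What matters is that the coefficient of $L^2$ does not depend on $\tau$. The next lemma converts such an estimate into an entropy bound for a map that may be many-to-one.

**Lemma III.3 (Entropy of a smooth image).** Let $G\in\mathbb R^n$ and $Z\in\mathbb R^m$ be independent standard Gaussian vectors. Let $\Phi:\mathbb R^n\to\mathbb R^m$ be $C^2$, and bounded together with its first two derivatives. With $J=D\Phi(G)$ and $0<\nu\le1$,
$$h(\Phi(G)+\nu Z)\ge2\,\mathbb E\ln\det(\sqrt\nu\,\mathrm{Id}+JJ^T)-2\,\mathbb E\|J\|_F^2-2\,\mathbb E\|D^2\Phi(G)\|_F^2 .$$

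*Proof.* Put $Y_\nu=\Phi(G)+\nu Z$, $\tau=\sqrt\nu$, $M=(\tau\mathrm{Id}+JJ^T)^{-1}$ and $V=J^TM$. Then $JV+\tau M=\mathrm{Id}$. Let $v_i$ be the columns of $V$, and write $\delta(v)=G\cdot v-\operatorname{div}v$. Gaussian integration by parts in $G$ and in $Z$ gives, for test functions $\psi$,
$$\mathbb E\,\partial_i\psi(Y_\nu)=\mathbb E\big[\psi(Y_\nu)\big(\delta(v_i)+\nu^{-1}\tau(MZ)_i\big)\big].$$
So the score of $Y_\nu$ is, up to sign, a conditional expectation of the last factor. We use the standard inequality $\mathbb E\,\delta(v)^2\le\mathbb E|v|^2+\mathbb E\|Dv\|_F^2$ [13, §1.3], and $(\tau M)^2\le\tau M$. The Fisher information of $Y_\nu$ then satisfies
$$\mathcal J(Y_\nu)\le\mathbb E\|V\|_F^2+\mathbb E\|DV\|_F^2+\nu^{-2}\,\mathbb E\operatorname{tr}(\tau M).$$

In operator norm, $\|M\|\le1/\tau$, $\|V\|\le1/(2\sqrt\tau)$ and $\|\mathrm{Id}-VJ\|\le1$. Moreover,
$$\partial_jV=(\mathrm{Id}-VJ)(\partial_jJ)^TM-V(\partial_jJ)V.$$
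Hence $\|V\|_F^2\le m/(4\tau)$ and $\|DV\|_F^2\le2\tau^{-2}\|D^2\Phi\|_F^2$. By de Bruijn's identity,
$$\frac{d}{d\nu}h(Y_\nu)=\nu\mathcal J(Y_\nu)\le m+2\,\mathbb E\|D^2\Phi\|_F^2+2\frac d{d\nu}\mathbb E\ln\det(\sqrt\nu\,\mathrm{Id}+JJ^T).$$
Integrate from $\nu$ to $1$, and use $h(Y_1)\ge h(Z)\ge m$ and $\ln\det(\mathrm{Id}+JJ^T)\le\|J\|_F^2$. ∎

## IV. Decision making with all-to-all or limited information

A node at the origin tests a hypothesis $H$. It uses finite communication radii $R_k\uparrow\infty$, which may grow arbitrarily slowly.

> **Algorithm 1: Limited communication MAP, round $k$**
> 1. Collect the position and the average of the first $k$ measurements from each sensor within distance $R_k$.
> 2. Compute the posterior probability of $H$.
> 3. Accept $H$ if this probability exceeds $1/2$.

Let $e(H;R,\sigma)$ be the error probability of MAP with radius $R$ and noise level $\sigma$. All-to-all communication is the case $R=\infty$. Let $e^*(H)$ be the error probability of MAP given $\mathcal D$.

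**Lemma IV.1 (Reduction to noise-free data).** As $R\uparrow\infty$ and $\sigma\downarrow0$, $e(H;R,\sigma)$ decreases to $e^*(H)$. If $e^*(H)=0$, then a.s. Algorithm 1 is correct in all but finitely many rounds. The same holds if the Gaussian noise is added to $F_S(x)$ instead of its logarithm.

*Proof.* Monotonicity holds because noisier or fewer readings can be simulated from better ones. The $\sigma$-fields generated by the positions and first $k$ measurements within radius $R_k$ are increasing, and the averages are sufficient statistics for them. By the law of large numbers, their limit contains $\mathcal D$, and otherwise only independent noise. By martingale convergence, the posterior tends to $\mathbb P(H\mid\mathcal D)$ a.s. Both claims follow. ∎

## V. Convergence above the critical density

Fix $S$, an integer $M\ge1$, and $\varepsilon>0$. For a finite list $\mathsf c$ of sources, let $T(\mathsf c)$ be the set of points $x$ with the following property. The function $F_S-F_{\mathsf c}$ is smooth on the disc $B(x,1/M)$, and for some $|\alpha|\le M$ its derivative $\varphi=\partial^\alpha(F_S-F_{\mathsf c})$ satisfies
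$$|\varphi(x)|\le M\varepsilon,\qquad|\nabla\varphi(x)|\ge1/M,\qquad\sup_{B(x,1/M)}\|D^2\varphi\|\le M.\tag{2}$$

**Lemma V.1 (A wrong configuration fits only a thin set).** For integer $L$, the area of $T(\mathsf c)\cap\Lambda_L$ is at most $C_M\varepsilon L^2$, where $C_M$ depends only on $M$.

*Proof.* Fix $\alpha$, and divide $\Lambda_L$ into squares of side $\ell=1/(8M^2)$. If a square contains a point satisfying (2), then one partial derivative of $\varphi$ has modulus at least $1/(2M)$ throughout that square. The set $\{|\varphi|\le M\varepsilon\}$ therefore has area at most $4M^2\varepsilon\ell$ in it. Sum over the squares and over $\alpha$. ∎

**Theorem V.2 (Convergence).** Let $S$ be stationary and ergodic, and let Assumption II.1 hold with $\rho>\kappa\lambda$. Then $\mathcal D$ determines $S$ a.s. For every hypothesis $H$, we have $e^*(H)=0$, and a.s. Algorithm 1 is eventually correct.

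*Proof.* Suppose that a conditional copy $S'$ differs from $S$ with positive probability, and condition on this translation-invariant event. The pair $(X,S)$ is ergodic, because $X$ is mixing. So the conditioning changes neither the law of $(X,S)$ nor that of $(X,S')$. Fix $\delta>0$ with
$$\rho-2\delta>\kappa(\lambda+\delta).\tag{3}$$

For integer $1/\varepsilon$, obtain $S'_\varepsilon$ from $S'$ by rounding coordinates down to $\varepsilon\mathbb Z$ and amplitudes down to $p_-+\varepsilon\mathbb Z$. Given $r>0$, call a sensor $x$ *good* if $x\in T(\mathsf c)$ for every finite sublist $\mathsf c$ of $S'_\varepsilon$ that contains all its points within distance $r$ of $x$.

We claim that each sensor $x$ is good whenever $M\ge M(x)$, $\varepsilon\le1/M$ and $r\ge r(x,M,\varepsilon)$. Almost surely $x$ is not a source, and $F_S(x)=F_{S'}(x)$. By Lemma III.1(b), some $\varphi_0=\partial^\alpha(F_S-F_{S'})$ has $\varphi_0(x)=0$ and $\nabla\varphi_0(x)\ne0$. Consider the derivatives of $F_{S'}$ of order at most $|\alpha|+2$ on a small fixed disc about $x$. By Lemma III.1(a), rounding changes them by at most $C_x\varepsilon$ for small $\varepsilon$. Omitting points beyond distance $r$ changes them by at most $\varepsilon$ when $r$ is large. Hence (2) holds for large $M$, proving the claim.

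By dominated convergence we can fix $M$ with the following property. For every $\varepsilon\le1/M$ there is $r$ such that the expected number of bad sensors in each unit square of the integer grid is at most $\delta/4$. Take $\mathsf c=S'_\varepsilon\cap\Lambda_L$, and apply Markov's inequality and the ergodic theorem. For large $L$, with probability at least $1/2$, there is a rounded list $\mathsf c$ in $\Lambda_L$ with
$$|\mathsf c|\le(\lambda+\delta)L^2,\qquad|X\cap\Lambda_L\cap T(\mathsf c)|\ge(\rho-2\delta)L^2.\tag{4}$$

Such lists are multisets drawn from at most $CL^2\varepsilon^{-\kappa}$ symbols. There are at most $(C\varepsilon^{-\kappa})^{(\lambda+\delta)L^2}$ of them. Given $S$ and a fixed list, the last count in (4) is Poisson, with mean at most $\rho C_M\varepsilon L^2$. A Poisson variable of mean $\mu$ is at least $j\ge\mu$ with probability at most $(e\mu/j)^j$. So the probability that some list satisfies (4) is at most
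$$(C\varepsilon^{-\kappa})^{(\lambda+\delta)L^2}\,(C'_M\varepsilon)^{(\rho-2\delta)L^2}.$$
By (3), for small fixed $\varepsilon$ this tends to zero as $L\to\infty$. This contradiction gives $S=S'$ a.s., and Lemma IV.1 completes the proof. ∎

## VI. Failure of convergence below the critical density

Throughout this section the sources are Poisson, $\rho<\kappa\lambda$, and Assumption II.1 or II.2 holds. Split $S$ into independent Poisson fields $S_1$ and $S_2$, where $S_1$ has intensity $\lambda_1=(\lambda+\rho/\kappa)/2$. We first show that $S_1$ masks $S_2$, however small the noise is.

**Lemma VI.1 (Finite information per unit area).** Let $X_L=X\cap\Lambda_L$ and $Y=(F_S(x)+\nu Z_x)_{x\in X_L}$, where the $Z_x$ are independent standard Gaussian variables. There is $C_1$ such that, for all large $L=2^N$ and all $\nu\in(0,1]$,
$$I(S_2;X_L,Y)\le C_1\big(L^2+\ln(1/\nu)\big).$$

*Proof.* Let $\mathcal G$ record $X$, $S_2$, the part of $S_1$ outside $\Lambda_{2L}$, and the number of points of $S_1$ in each unit square of $\Lambda_{2L}$. Since $X$ is independent of $S_2$,
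$$I(S_2;X_L,Y)\le h(Y\mid X_L)-h(Y\mid\mathcal G).$$
Given $X_L$, each reading has bounded variance. So the first term is at most $CL^2$.

Given $\mathcal G$, the remaining unknowns are independent and uniform on intervals. Write each one as an affine function of the normal distribution function evaluated at a standard Gaussian variable $G_j$. Then $Y=\Phi(G)+\nu Z$, as in Lemma III.3. Mixed derivatives of $\Phi$ involving two different sources vanish, so
$$\mathbb E\big(\|J\|_F^2+\|D^2\Phi\|_F^2\big)\le C\,\mathbb E\sum_{x\in X_L}\sum_{s\in S_1}(1+|x-s|)^{-2\beta}\le CL^2 .$$

Also $J=AE$, where $A=A_{d_0}(X_L,S_1\cap\Lambda_{2L})$ and $E$ is diagonal with $|E_{jj}|\ge c\exp(-G_j^2/2)$. By the Cauchy–Binet formula,
$$\ln\det(\tau\mathrm{Id}+JJ^T)\ge\ln\det(\tau\mathrm{Id}+AA^T)+\sum_j\ln\min(1,E_{jj}^2).$$
The last sum has expectation at least $-CL^2$. Since $\rho<\kappa\lambda_1$, Lemma III.2 applies to $S_1$, with $\tau=\sqrt\nu$. Lemma III.3 now gives $h(Y\mid\mathcal G)\ge-C(L^2+\ln(1/\nu))$. ∎

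We next show that the translates of one hypothesis together carry infinite information. Let $H$ be nontrivial and depend only on the sources within distance $r\ge1$ of the origin. Passing to the complement if necessary, assume that $H$ fails when this disc is empty. Define
$$U(S)=\int_{|z|<4r}e^{z_1}\,\mathbf 1_H(S-z)\,dz .$$
This depends only on the sources within distance $5r$ of the origin.

**Lemma VI.2 (Information carried by a hypothesis).** For every $M$ there is $\varepsilon>0$ such that any random variable $\hat U$ with $\mathbb E|\hat U-U(S)|\le\varepsilon$ satisfies $I(U(S_2);\hat U)\ge M$.

*Proof.* Let $\mathcal E$ be the event that no source has $2r<|s|\le6r$. For $|z|<r$, the event $\{S-z\in H\}$ is independent of $\mathcal E$. Therefore $\mathbb P(\mathcal E,\,U(S)>0)>0$.

On $\mathcal E$ we have $\mathbf 1_H(S-z)=0$ for $3r<|z|\le5r$. It follows that
$$U(S+(t,0))=e^t\,U(S)\qquad\text{for }|t|\le1 .$$
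Fix $u>0$. For any configuration, at most one $t\in[0,1]$ has both $S+(t,0)\in\mathcal E$ and $U(S+(t,0))=u$. Stationarity and Fubini's theorem give $\mathbb P(\mathcal E,\,U(S)=u)=0$.

Thus, with positive probability, $U(S)$ is not an atom of its own law. Given $S$, with positive probability all sources within distance $5r$ belong to $S_2$, and then $U(S_2)=U(S)$. So the set
$$\{(u,u):\mathbb P(U(S)=u)=0\}$$
has positive probability under the law of $(U(S_2),U(S))$. It has probability zero under the product of the marginals. Hence $I(U(S_2);U(S))=\infty$. The lemma follows because mutual information is lower semicontinuous under weak convergence of joint laws [14]. ∎

We are now ready for the main result.

**Theorem VI.3 (Error floor).** Let the sources be Poisson, let $\rho<\kappa\lambda$, and let Assumption II.1 or II.2 hold. For every nontrivial local hypothesis $H$ there is $e_0>0$ such that
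$$e(H;R,\sigma)\ge e^*(H)\ge e_0\qquad\text{for all }R\le\infty,\ \sigma\ge0 .$$
The number $e_0$ depends only on $H$ and on $\beta,d_0,p_\pm,\lambda,\rho,\ell_*$.

*Proof.* Take $M>121r^2C_1$, and let $\varepsilon$ be given by Lemma VI.2. Set $e_0=\varepsilon\big/\int_{|z|<4r}e^{z_1}dz$, and suppose that $e^*(H)<e_0$.

By Lemma IV.1, some rule with a finite radius $R$ and additive noise $\nu\in(0,1]$ decides $H$ with error less than $e_0$. Apply its translate at each $z$, and substitute the decisions for $\mathbf 1_H(S-z)$ in the definition of $U$. This gives an estimate $\hat U$ that uses only the readings within distance $R+4r$. By stationarity, $\mathbb E|\hat U-U(S)|\le\varepsilon$.

Let $y_j$ be the points of $11r\mathbb Z^2$ that lie in $\Lambda_L$ at distance more than $R+4r$ from its boundary. The variables $U(S_2-y_j)$ are independent. The translate of $\hat U$ to $y_j$ is a function of $(X_L,Y)$. Therefore
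$$I(S_2;X_L,Y)\ge\sum_jI\big(U(S_2-y_j);X_L,Y\big)\ge(1-o(1))\frac{ML^2}{121r^2}.$$
As $L\to\infty$ with $\nu$ fixed, this contradicts Lemma VI.1. ∎

MAP minimizes the probability of error, so the floor applies to every decision rule. In particular, it applies to the question whether a fixed bounded region of positive area contains a source.

Voronoi cells depend on the sensors, so they need a separate argument.

**Theorem VI.4 (Voronoi regions).** Let the sources be Poisson, and let Assumption II.1 hold with $\rho<\kappa\lambda$. Then $\mathcal D$ does not a.s. determine the numbers of sources in the Voronoi cells of the sensors.

*Proof.* Suppose that some rule computes all these numbers a.s. By the multivariate Mecke formula [15], a property that holds a.s. for a Poisson process $X$ also holds a.s. for $X\setminus P$, simultaneously for all finite $P\subset X$. So $\mathcal D$ also determines the Voronoi counts of every $X\setminus P$.

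For $x\in X$ and finite $Q\subset X\setminus\{x\}$, let $C(x,Q)$ be the set of points $y$ for which $Q$ is exactly the set of sensors strictly closer to $y$ than $x$ is. The Voronoi cell of $x$ in $X\setminus P$ is the disjoint union of the sets $C(x,Q)$ over $Q\subset P$. By induction on $|Q|$, the data determine the number of sources in each $C(x,Q)$. These numbers are therefore the same for $S$ and a conditional copy $S'$.

Suppose that $s\in S$ is at distance $a>0$ from $S'$. Divide the plane into twelve equal sectors about $s$. By the Borel–Cantelli lemma, for all large $t$, each sector contains a sensor whose distance from $s$ is in $(t-a/4,t)$, and another whose distance is in $(t,t+a/4)$. Choose a sensor $x$ with $t=|x-s|$ this large. The set $C(x,Q)$ that contains $s$ also contains some $s'\in S'$.

Choose such a sensor $y_-$, at distance $t_-<t$, in the sector containing the direction $s-s'$. Choose $y_+$, at distance $t_+>t$, in the sector containing the direction $s'-s$. Then $y_-\in Q$ and $y_+\notin Q$, so $|y_--s'|<|y_+-s'|$. The law of cosines gives
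$$\sqrt3\,|s-s'|\,(t_-+t_+)<t_+^2-t_-^2 .$$
Hence $\sqrt3\,a<a/2$, which is impossible.

By symmetry, $S$ and $S'$ have the same positions. The data then decide whether the unit disc is empty, contradicting Theorem VI.3. ∎

## VII. Conclusion

For Poisson sources and sensors, the critical density for regional localization is two sensors per source with known powers, and three with unknown powers. Above it, every hypothesis can be decided in the limit. Below it, no nontrivial local hypothesis can. With known powers, stationary well-spaced placements do not lower this density.

We have not treated the critical case, rates of convergence, or efficient computation of the posterior. For well-spaced placements we proved only the converse, and only for regions fixed independently of the sensors.

## Appendix: Proof of Lemma III.2

We start from an artificial configuration whose Jacobian is diagonally dominant, and move it analytically to a configuration with the required law. Moves of length $\ell$ multiply the loss in the log-determinant by at most $e^{C\ell}$. They are needed for only a fraction $e^{-c\ell^2}$ of the points, so the total loss is summable if the longest moves are made first.

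### A. A deformation lemma

We use the two-constants theorem [16, §4.3] in the following form. Let $u\le0$ be subharmonic on a disc or strip $\Omega$, let $\mathcal I\subset\Omega$ be a compact segment, and let $t_*\in\Omega$. Then
$$\max_{\mathcal I}u\ge u(t_*)/\omega,\tag{5}$$
where $\omega>0$ is the harmonic measure of $\mathcal I$ in $\Omega\setminus\mathcal I$ seen from $t_*$ (and $\omega=1$ if $t_*\in\mathcal I$). If $f$ is a random holomorphic function with $|f|\le1$, then $\mathbb E\ln|f|$ is subharmonic or identically $-\infty$, by Fatou's lemma and Tonelli's theorem.

Fix $0<w\le1/2$. Let $\Sigma=\{|\operatorname{Im}t|<w\}$ and $\ell_j=4\cdot2^j$. Let $\mathcal I$ be either $[-w/2,w/2]$ or $i[-w/2,w/2]$.

**Lemma A.1 (Deformation).** Consider a random square matrix, of random size, whose rows are holomorphic functions on $\Sigma$ with norm at most $C_0\ge1$. Each row has a random level in $\{0,\dots,N\}$. Let $B(t_0,\dots,t_N)$ be the matrix obtained by evaluating the rows of level $j$ at $t_j$. Let $n_j$ be the number of rows of level at least $j$. Suppose that
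$$\|B(0)^{-1}\|\le C_0,\qquad\mathbb E\,n_j\le C_0L^2\exp(-c\,4^j).$$
Then there are deterministic $t_j\in\ell_j+\mathcal I$ such that $\mathbb E\ln|\det B(t_0,\dots,t_N)|\ge-CL^2$, where $C=C(w,c,C_0)$.

*Proof.* Set $u_{N+1}=0$ and
$$u_j(t_j,\dots,t_N)=\mathbb E\Big[\ln\big|\det\big(B(0,\dots,0,t_j,\dots,t_N)B(0)^{-1}\big)\big|-2n_j\ln C_0\Big].$$
In this product, rows of level below $j$ are unit vectors, and the other rows have norm at most $C_0^2$. By Hadamard's inequality the integrand is nonpositive. Also
$$u_j(0,t_{j+1},\dots,t_N)\ge u_{j+1}(t_{j+1},\dots,t_N)-2\ln C_0\;\mathbb E\,n_j .$$

By Harnack's inequality along the real axis, the harmonic measure of $\ell_j+\mathcal I$ seen from $0$ is at least $K^{-2^j}$, where $K=K(w)>1$. Using (5), choose $t_N,t_{N-1},\dots,t_0$ in this order so that
$$|u_j|\le K^{2^j}\big(|u_{j+1}|+2\ln C_0\;\mathbb E\,n_j\big).$$
It follows that
$$|u_0|\le CL^2\sum_{j\ge0}K^{2^{j+1}}\exp(-c\,4^j)\le CL^2 .$$
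Finally, $\ln|\det B(0)|\ge-n_0\ln C_0$. ∎

We need two facts about paths. First, two points outside a finite union of disjoint open discs can be joined outside the discs by a path at most $\pi/2$ times as long as their distance: replace chords by arcs.

Second, if $\gamma$ is a bounded $1$-Lipschitz path defined on $\mathbb R$, then
$$\gamma^w(t)=\frac1{\sqrt{2\pi}\,w}\int\gamma(v)\exp\Big(-\frac{(t-v)^2}{2w^2}\Big)dv$$
is entire. The kernel integrates to one, and on $\Sigma$ its modulus is at most $e^{1/2}$ times its value at $\operatorname{Re}t$. Hence
$$|\gamma^w(t)-\gamma(\operatorname{Re}t)|\le2w\qquad(t\in\Sigma).\tag{6}$$

Below, a *cell* is a square of the grid of mesh $\eta$, where $\eta$ is a small power of $1/2$. A *$j$-square* is a dyadic subsquare of $\Lambda_L$ of side $2^j$. We take $w=\delta\eta/6$, with $\delta\in(0,1)$ small.

### B. Random placement

We first prove that, whenever $\rho<\kappa\lambda$, there is $d_1>0$ with
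$$\mathbb E\,\Gamma_{d_1}(X\cap\Lambda_L,S\cap\Lambda_L)\ge-C\big(L^2+\ln(1/\tau)\big).\tag{7}$$

*Step 1: Matching.* Choose $\delta$ so that $\rho_1=(1+\delta)^2\rho<\kappa\lambda$. Let $X_1$ be a Poisson process of intensity $\rho_1$, independent of $S$. Call a source in $\Lambda_L$ *usable* if no other point of $S\cup X_1$ is within distance $r$ of it. Choose $r\le1/4$ so that
$$\kappa\lambda\exp(-\pi r^2(\lambda+\rho_1))>\rho_1 .$$
Give each usable source $s$ the $\kappa$ *slots* $s+be_1,\dots,s+be_\kappa$. Here $e_1,e_2,e_3$ are unit vectors at mutual angles of $120^\circ$, and $b\le r/4$ is chosen in Step 2. A slot belongs to the squares that contain its source.

For $j=0,\dots,N$ in turn, and in each $j$-square, match as many unmatched points of $X_1$ as possible to free slots. These matches have level $j$. After this stage, the number of unmatched points in a $j$-square $Q$ is
$$\big(|X_1\cap Q|-\kappa\cdot\#\{\text{usable sources in }Q\}\big)_+ .$$

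The numbers of usable sources in unit squares are bounded, and they are independent within each of the four parity classes of unit squares. Hoeffding's inequality and the Poisson tail bound show that the displayed quantity has expectation at most $C\exp(-c\,4^j)$. Thus the expected number of matches of level at least $j$ is at most $CL^2\exp(-c\,4^j)$. The expected number of points that are never matched is at most $C$.

*Step 2: The reference matrix.* Put $d_1=b^\beta$. Place one sensor within $2\eta$ of each slot, and form the square matrix $A_{d_1}$ of these sensors and the usable sources.

The $\kappa\times\kappa$ matrix with rows $a_1(e_i)$ is invertible. Indeed, $\nabla g_1(e_i)=-(\beta/4)e_i$ and $g_1(e_i)=1/2$. By scaling, the diagonal blocks have least singular value at least $cb^{-\beta}$, provided that $\eta/b$ is small.

Usable sources are $r$-separated. By Lemma III.1(a), the remaining blocks have absolute row and column sums bounded independently of $b$. For small $b$, the inverse matrix therefore has norm at most $1$. Fix such a $b$, and then fix $\eta\ll b$.

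*Step 3: Moving the sensors.* For a match of level $j$, take a $1$-Lipschitz path $\gamma$ that is at the slot for $t\le0$, and at the center of the matched point's cell for $t\ge\ell_j$. Choose it to stay at distance at least $b$ from all usable sources. Put
$$z(t)=\gamma^w(t)+\xi\in\mathbb C^2 .$$
The offsets $\xi$ are uniform on the centered square of side $(1+\delta)\eta$, independently of each other and of $(S,X_1)$.

By (6), $|z(t)-\gamma(\operatorname{Re}t)|\le2\eta$ on $\Sigma$. By Lemma III.1(a), the row $(a_{d_1}(z(t)-s))_s$, indexed by usable sources, is holomorphic and uniformly bounded there. Free slots give constant rows of level $0$. Lemma A.1, with $\mathcal I$ real, yields deterministic real $t_j$ for which $\mathbb E\ln|\det B|\ge-CL^2$.

*Step 4: Recovering the Poisson law.* Move each matched point to $z(t_j)$. Move each unmatched point to the center of its cell plus its own offset. Keep a point if its new position lies in its original cell.

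Given $(S,X_1)$, the new positions are independent. Each is uniform on a square of side $(1+\delta)\eta$ whose center is within $3w=\delta\eta/2$ of the center of the cell. This square contains the cell. So each point is kept with probability $(1+\delta)^{-2}$, and is then uniform in its cell, whatever the matching was. The kept points therefore form a Poisson process of intensity $\rho$ on $\Lambda_L$, independent of $S$.

For the sensors and sources that define $B$, we have $\Gamma_{d_1}\ge2\ln|\det B|$. Now remove the free slots and the points not kept, add the kept unmatched points, and add the other sources in $\Lambda_L$. By (1), the expected loss is at most $C(L^2+\ln(1/\tau))$. This proves (7).

*Step 5: From $d_1$ to $d_0$.* Choose $\theta_0\in(1,2)$ with $\theta_0^2\rho<\kappa\lambda$. Apply (7) to independent Poisson processes $\tilde X$ and $\tilde S$ on $\Lambda_L$, of intensities $\theta_0^2\rho$ and $\lambda$. Let $\Omega$ be a disc, with closure in $\{\operatorname{Re}d>0\}$, that contains $d_1$ and $[\theta_0^{-\beta}d_0,d_0]$.

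The function $\det(\tau\mathrm{Id}+A_dA_d^T)$ is holomorphic in $d\in\Omega$. Its modulus is at most $\exp\|A_d\|_F^2\le\exp\Xi$, where
$$\Xi=C\sum_{x\in\tilde X,\,s\in\tilde S}(1+|x-s|)^{-2\beta},\qquad\mathbb E\,\Xi\le CL^2 .$$
Apply (5) to $\mathbb E[\ln|\det(\tau\mathrm{Id}+A_dA_d^T)|-\Xi]$. It gives a deterministic $\theta\in[1,\theta_0]$ such that $d=\theta^{-\beta}d_0$ satisfies
$$\mathbb E\,\Gamma_d(\tilde X,\tilde S)\ge-C\big(L^2+\ln(1/\tau)\big).$$
The number $\theta$ may depend on $L$ and $\tau$, but $C$ does not.

Since $g_{d_0}(\theta x)=\theta^{-\beta}g_d(x)$, we have $\Gamma_{d_0}(\theta\tilde X,\theta\tilde S)\ge\Gamma_d(\tilde X,\tilde S)-C|\tilde X|$. The process $\theta\tilde X$ has intensity at least $\rho$ on a square containing $\Lambda_L$. Restrict and thin it to intensity $\rho$ on $\Lambda_L$. By (1), the expected loss is at most $CL^2$. The process $\theta\tilde S$ has intensity at most $\lambda$ on a square inside $\Lambda_{2L}$. Add independent sources to reach intensity $\lambda$ on $\Lambda_{2L}$. This proves the lemma under Assumption II.1.

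### C. Well-spaced placement

Fix a realization of $X$, which is $1$-separated in our units. The sensors cannot be moved now. Instead we identify $\mathbb R^2$ with $\mathbb C$ and treat $s$ and $\bar s$ as independent variables. One complexified source can then be close to two sensors at once.

*Step 1: Pairing.* Choose $j_0\ge3$ with $2^{j_0}\ge\ell_*$ and $\rho_1=\rho+4^{-j_0}<2\lambda$. In each $j_0$-square with an odd number of sensors, add a sensor within distance $1$ of the center and at distance at least $1/2$ from all others. Call the resulting $1/2$-separated subset of $\Lambda_L$ by the name $\tilde X$, and split it into pairs within the $j_0$-squares.

*Step 2: The reference matrix.* For $u,v\in\mathbb C$, let $Q_x=\big((x-u)\overline{(x-v)}\big)^{\beta/2}$, on any branch. Consider the two rows
$$\Big(\frac{\beta\,Q_x}{2(d_0+Q_x)^2\,(x-u)}\Big)_{x\in\tilde X},\qquad\Big(\frac{\beta\,Q_x}{2(d_0+Q_x)^2\,\overline{(x-v)}}\Big)_{x\in\tilde X}.\tag{8}$$
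For $u=v=s$ and the positive branch, these are the derivatives $\partial_s$ and $\partial_{\bar s}$ of $g(x-s)$.

We shall choose $b=b(\beta)\le1/8$. Define $K_\beta$ by $K_\beta^{-\beta}=\frac12(b/2)^\beta$, which equals $d_0$ in our units. If $u$ and $v$ are at distance at least $b/2$ from $\tilde X$, then $|Q_x|\ge2d_0$, and hence
$$\tfrac12|Q_x|\le|d_0+Q_x|\le\tfrac32|Q_x|.\tag{9}$$

For each pair $(x_1,x_2)$, take $u$ within $b/2$ of $x_1+b$, and $v$ within $b/2$ of $x_2+b$. Index the rows (8) by $x_1$ and $x_2$ respectively. This gives a square matrix. Multiply both rows by $|x_1-x_2|^{\beta/2}$. By (9), with constants depending only on $\beta$:

- the diagonal entries have modulus at least $cb^{-\beta/2-1}$;
- the entries at the partner have modulus at most $Cb^{-\beta/2}$;
- the entries at any other $x$ have modulus at most $C\min(|x-x_1|,|x-x_2|)^{-\beta/2-1}$.

The last bound uses $\max(|x-x_1|,|x-x_2|)\ge|x_1-x_2|/2$. Since $\beta/2+1>2$, the off-diagonal absolute row and column sums are at most $Cb^{-\beta/2}$. For small $b=b(\beta)$, the scaled matrix thus has an inverse of norm at most $1$. Paired sensors are at most $2^{j_0+1}$ apart, so the unscaled matrix has an inverse of norm at most $C$.

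*Step 3: Matching.* Call a cell *eligible* if its center is at distance at least $b'$ from $\tilde X$, where $\eta\ll b'\le b$. Ineligible cells occupy a fraction at most $Cb'^2$ of each $j$-square with $j\ge j_0$. Choose $b'$ and $\delta$ so that
$$2\lambda(1-\delta)^2(1-Cb'^2)>\rho_1 .$$

Draw only the Poisson numbers of sources in the cells. Give each source an independent coin with success probability $(1-\delta)^2$. For $j=j_0,\dots,N$, proceed as follows in each $j$-square. While it contains an unserved pair and an untested source in an eligible cell, take the first of each in a fixed order and inspect the coin. On success, the source serves that pair at level $j$.

If a pair remains unserved, all eligible sources in its square have been tested. The number of eligible sources with successful coins in a $j$-square is Poisson, and its mean exceeds $\rho_14^j/2$ by a fixed factor. So the expected number of pairs left in a $j$-square is at most $C\exp(-c\,4^j)$. This gives the level bounds of Lemma A.1. The number $n'$ of sensors in pairs that are never served satisfies $\mathbb E\,n'\le C$.

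*Step 4: Moving the sources.* Consider a test of level $j$, with pair $(x_1,x_2)$ and cell center $y$, and write $\ell=\ell_j$. If $y$ is within $b$ of a sensor, push it radially to a point $y'$ at distance $b$ from that sensor. Otherwise let $y'=y$. Choose a $1$-Lipschitz path $\gamma:\mathbb R\to\mathbb C$, depending only on the pair, the cell and the level, such that:

- $\gamma=x_1+b$ for $t\le0$, $\gamma(\ell)=y$, and $\gamma=x_2+b$ for $t\ge2\ell$;
- for $|t|\le1$, $\gamma(\ell+t)=\gamma(\ell-t)$ lies on the segment $[y,y']$;
- for $|t-\ell|\ge1$, $\gamma(t)$ is at distance at least $b$ from $\tilde X$.

On success, take an independent offset $\xi$, uniform on the centered square of side $(1-\delta)\eta$, and set
$$u(t)=\gamma^w(t)+\xi,\qquad v(t)=u(2\ell-\bar t).$$
Both $u$ and $\bar v$ are holomorphic, and $u=v$ on the line $\operatorname{Re}t=\ell$. By (6), $u$ and $v$ stay at distance at least $b'/2$ from $\tilde X$ on $\Sigma$. So each $Q_x$ has a holomorphic branch on $\Sigma$ that is positive on this line.

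For $|\operatorname{Re}t-\ell|\le1$, both $u$ and $v$ are within $2\eta$ of $\gamma(\operatorname{Re}t)$. Since $\eta\ll b'$, this gives $\operatorname{Re}Q_x>0$. For the other $t$, (9) applies. In both cases $|d_0+Q_x|\ge|Q_x|/2$, so the rows (8) are holomorphic and uniformly bounded in norm on $\Sigma$.

Give the unserved pairs constant reference rows of level $0$. Lemma A.1, with $\mathcal I$ imaginary, yields deterministic $t_j$ for which $\mathbb E\ln|\det B|\ge-CL^2$. At these parameters $u=v$, so each served pair corresponds to a real source at $u(t_j)$.

*Step 5: Recovering the Poisson law.* With the $t_j$ fixed, we realize this experiment on the actual process $S\cap\Lambda_L$. Given the cell counts, label the sources so that their positions are independent and uniform in their cells.

When a source is tested, its path is determined by the counts and the earlier tests. The square of side $(1-\delta)\eta$ centered at $\gamma^w(t_j)$ lies in its cell, by (6). Declare success if the source lies in this square, and let $\xi$ be its offset from the center. No source is tested twice, so the inspected coins and the offsets have exactly the law used above. The points $u(t_j)$ are now points of $S$.

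Let $A$ be the real matrix $A_{d_0}$ of $\tilde X$ and these sources. It has $|\tilde X|-n'$ columns. Passing from real derivatives to $(\partial_s,\partial_{\bar s})$ has determinant of modulus $1/2$ for each source. The other $n'$ rows of $B$ have norm at most $C_0$. Therefore $|\det B|^2\le C_0^{2n'}\det(A^TA)$, and
$$\det(\tau\mathrm{Id}+AA^T)\ge\tau^{n'}\det(A^TA)\ge(\tau/C_0^2)^{n'}|\det B|^2 .$$

Take logarithms and expectations. Then add the other sources of $S\cap\Lambda_{2L}$, and remove the auxiliary sensors. By (1), the expected loss is at most $CL^2$. All constants are uniform in the realization of $X$. This proves the lemma under Assumption II.2. ∎
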